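\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\newcommand{\del}[1]{\langle #1\rangle}

\begin{document}
\title{How Many Reads Matter in Sequence Reconstruction for Deletion-Substitution Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over the single-deletion single-substitution channel, the number of distinct reads that guarantees reconstruction grows linearly with the sequence length. We ask how many of these reads can actually shorten the receiver's list of candidates. For $t$ deletions and at most $s$ substitutions, with $k=t+s\geq1$, we prove that the answer is at most $(k+1)^{O(k)}$, whatever the length and the alphabet. For suitable lengths, we also construct $(\min\{t,s\}+2)^{\Omega(k)}$ reads of a binary sequence, none of which can be dropped without enlarging the list. The worst-case answer is therefore $k^{\Theta(k)}$ when $t,s\geq k^{\varepsilon}$ for a fixed $\varepsilon>0$. This superexponential growth needs both types of error. For substitutions alone the answer is known to be exponential, and for $t\geq 1$ deletions alone we show that it lies between $2^t/t^2$ and $t2^{t+1}+2$. For one deletion and $s\geq1$ substitutions it is $2^{\Theta(s)}$.
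\end{abstract}

\section{Introduction}

In Levenshtein's sequence reconstruction problem \cite{Lev}, a receiver is given several distinct noisy versions, called reads, of an unknown sequence of length $n$. The model suits DNA storage, where a strand is read many times. The receiver's knowledge is the list of sequences that could have produced all the reads. It is certain to contain only one codeword once the number of reads exceeds the largest intersection of the error balls of two codewords.

This intersection has been studied for deletions \cite{Lev,GY,PGK} and, more recently, for reads with errors of two types. Abu-Sini and Yaakobi \cite{AY} treated one insertion with one substitution. For one deletion with one substitution, Song, Cai and Quek \cite{SCQ} proved that for long enough $q$-ary sequences at Hamming distance at least $2$, the largest intersection is $2qn-3q-2$ if $q\geq3$ and $4n-9$ if $q=2$. Binary codes that need fewer reads were designed in \cite{LSG1,LSG2}. With one deletion and two substitutions, the intersection can be quadratic in $n$ \cite{SCQ2}.

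These results say how long the receiver may have to wait. They do not say how much of what arrives is useful. How many times can a new read shorten the list? How many reads must be kept in order to preserve it? The intersection bounds only give answers that grow with $n$.

For substitutions alone, the second question is a Helly-type problem solved by Alon, Jin and Sudakov \cite{AJS}. They proved that every family of Hamming balls of radius $s$ has a subfamily of at most $2^{s+1}$ balls with the same intersection, and that this is sharp. Their arguments compare sequences coordinate by coordinate, which deletions make impossible. A Helly property for possible centers is also used in \cite{Diam}, for a diameter problem in the insertion-deletion metric. We know of no such result for deletions mixed with substitutions.

In this paper we consider $t$ deletions and at most $s$ substitutions, and put $k=t+s$. We show that the answer to both questions is at most $(k+1)^{O(k)}$, for all $n$ and $q$. In particular, among the roughly $2qn$ reads required in \cite{SCQ}, there is always a subset of absolutely bounded size that identifies the codeword. The result of \cite{AJS} suggests that the true growth should be exponential in $k$. We confirm this for $s=0$, where we find that the base is exactly $2$, and for $t=1$. In general it is false: when $t$ and $s$ are both at least a fixed power of $k$, the worst-case answer is $k^{\Theta(k)}$, even for binary sequences. Our bounds do not match in the remaining unbalanced cases.

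Several of our tools come from earlier work. Semi-ladders and their relation to Helly properties are taken from \cite{FPST}. The general upper bound combines the sunflower lemma \cite{ER} with the distinction between periodic and aperiodic substrings that is familiar from approximate pattern matching \cite{CH}. The bound for deletions uses the random walk of \cite{CGK}. Our averaging argument is in the spirit of the probabilistic proofs of set-pair inequalities \cite{Tuza,AJS}.

Section II states the problem and the results. Section III develops an exchange lemma, which is the main tool for the upper bound. Sections IV and V prove the theorems, and Section VI lists what remains open.

\section{Problem description and main results}

Let $[a,b]=\{a,\ldots,b\}$, $[n]=[1,n]$ and $\Sigma_q=[0,q-1]$, where $q\geq2$. For a sequence $\bm x$ and an interval $J$, write $x_J$ for the corresponding substring. Superscripts on bold letters index sequences, and $\dH$ is the Hamming distance. A sequence $\bm u$ \emph{has period} $\pi\geq 1$ if $u_i=u_{i+\pi}$ whenever both sides are defined.

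For $\bm x\in\Sigma_q^n$ with $n>t$, the ball $B(\bm x)=B^{\mathrm{D,S}}_{t,s}(\bm x)$ consists of the results of applying exactly $t$ deletions and at most $s$ substitutions to $\bm x$. Throughout, $k=t+s$ and $m=n-t$. The \emph{list} of a set of reads $Y\subseteq\Sigma_q^m$ is
$$\cL(Y)=\{\bm x\in\Sigma_q^n: Y\subseteq B(\bm x)\}.$$

\begin{defn}
A sequence of reads $\bm y^1,\ldots,\bm y^M$ is \emph{informative} if $\cL(\{\bm y^1,\ldots,\bm y^i\})\neq\cL(\{\bm y^1,\ldots,\bm y^{i-1}\})$ for every $i\in[M]$. A set $Y$ is \emph{irredundant} if $\cL(Y)\neq\emptyset$ and $\cL(Y\setminus\{\bm y\})\neq\cL(Y)$ for every $\bm y\in Y$. Taking suprema over all $n$, let $\lambda_q(t,s)$ be the largest length of an informative sequence and $h_q(t,s)$ the largest size of an irredundant set.
\end{defn}

An irredundant set is informative in any order, so $h_q\leq\lambda_q$. Our main results are as follows.

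\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $q\geq2$ and all $t,s\geq0$ with $k=t+s\geq1$,
$$(\min\{t,s\}+2)^{k/96}\leq h_q(t,s)\leq\lambda_q(t,s)\leq(k+1)^{Ck}.$$
\end{thm}

\begin{thm}\label{thm:del}
For all $q\geq2$ and $t\geq1$,
$$2^t/t^2\leq h_q(t,0)\leq\lambda_q(t,0)\leq t2^{t+1}+2.$$
\end{thm}

\begin{thm}\label{thm:one}
There is an absolute constant $C$ such that, for all $q\geq2$ and $s\geq1$,
$$2^{s+1}-1\leq h_q(1,s)\leq\lambda_q(1,s)\leq2^{Cs}.$$
\end{thm}

\begin{rem}
The lower bounds can also be stated in terms of unique reconstruction. Given an irredundant $Y$, form a code from one $\bm x\in\cL(Y)$ and one member of $\cL(Y\setminus\{\bm y\})\setminus\cL(Y)$ for each $\bm y\in Y$. Then $Y$ identifies $\bm x$ in this code, and no proper subset of $Y$ does.
\end{rem}

\subsection{Semi-ladders and an averaging lemma}

Pairs $(\bm x^i,\bm y^i)$, $i\in[M]$, form a \emph{semi-ladder} if $\bm y^i\notin B(\bm x^i)$ for all $i$ and $\bm y^i\in B(\bm x^j)$ for all $i<j$. The $\bm x^i$ are then distinct, and any subsequence of the pairs is again a semi-ladder. Taking $\bm x^i$ to be a candidate eliminated by $\bm y^i$ gives the following.

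\begin{obs}
The largest length of a semi-ladder is $\lambda_q(t,s)$.
\end{obs}

\begin{cor}
Every set of reads has a subset of size at most $\lambda_q(t,s)$ with the same list. Every family of balls $B(\bm x)$, $\bm x\in\Sigma_q^n$, has a subfamily of size at most $\lambda_q(t,s)$ with the same intersection.
\end{cor}
\begin{proof}
Scan the reads and keep those that shorten the list. Likewise, scan the balls and keep those that shrink the intersection. Pair the center of each kept ball with a read that it removes. In reverse order, these pairs form a semi-ladder.
\end{proof}

We write $a^+=\max\{a,0\}$.

\begin{lem}\label{lem:avg}
Let $M\geq2$, and let $F_2,\ldots,F_M$ and $G_1,\ldots,G_{M-1}$ be bounded random variables with $F_j\leq G_i$ whenever $i<j$. Then
$$\sum_{i=2}^{M-1}\Ex(F_i-G_i)^+\leq\Ex(G_1-F_M).$$
\end{lem}
\begin{proof}
The possibly empty intervals $(G_i,F_i]$, $1<i<M$, are pairwise disjoint and lie in $(F_M,G_1]$. Compare lengths and take expectations.
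\end{proof}

Let $c_p(a)$, for positions $p$ and $a\in\Sigma_q$, be independent uniform bits, and put
\begin{equation}\label{eq:f}
f(\bm z)=\sum_p c_p(z_p).
\end{equation}
For sequences of equal length, $|f(\bm z)-f(\bm z')|\leq\dH(\bm z,\bm z')$.

\begin{rem}\label{rem:ham}
We have $\lambda_q(0,s)\leq s4^{s+1}+2$. Indeed, for a semi-ladder with $t=0$, apply Lemma \ref{lem:avg} to $F_i=f(\bm x^i)$ and $G_i=f(\bm y^i)+s$. The right side equals $s$. Fix $s+1$ positions where $\bm x^i$ and $\bm y^i$ differ. With probability $4^{-s-1}$, we have $c_p(x^i_p)=1$ and $c_p(y^i_p)=0$ at all of them, and given this event $F_i-G_i$ has mean $1$.
\end{rem}

\subsection{Alignments and monotonicity}

An \emph{alignment} of $\bm u$ with $\bm z$ is a strictly increasing map $\alpha$ from the positions of $\bm z$ to those of $\bm u$. The symbols of $\bm u$ outside its image are \emph{deleted}, and $u_{\alpha(p)}$ is \emph{substituted} if it differs from $z_p$. An alignment turns each substring of $\bm u$ into a substring of $\bm z$. A substring with no deleted or substituted symbol is \emph{intact}.

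For $|\bm u|\geq|\bm z|$, let $\Delta(\bm u,\bm z)$ be the least number of substitutions in an alignment. Thus $\bm y\in\Sigma_q^m$ belongs to $B(\bm x)$ if and only if $\Delta(\bm x,\bm y)\leq s$.

\begin{obs}\label{obs:D}
Whenever the terms are defined:
\begin{itemize}
\item[1)] $\Delta(\bm u,\bm z)\leq\Delta(\bm u,\bm w)+\Delta(\bm w,\bm z)$;
\item[2)] $\Delta(\bm u\bm u',\bm z\bm z')\leq\Delta(\bm u,\bm z)+\Delta(\bm u',\bm z')$;
\item[3)] $\Delta(\bm w\bm u,\bm w\bm z)=\Delta(\bm u\bm w,\bm z\bm w)=\Delta(\bm u,\bm z)$.
\end{itemize}
\end{obs}

Parts 1) and 2) follow by composing and concatenating alignments. For 3), note that an alignment of $\bm w\bm u$ with $\bm w\bm z$ maps every position of $\bm z$ into $\bm u$. The same holds for a common suffix.

\begin{lem}\label{lem:mono}
If $t\leq t'$ and $s\leq s'$, then $h_q(t,s)\leq h_q(t',s')$.
\end{lem}
\begin{proof}
Let $\bm a=0^{t'-t+s'-s}$ and $\bm b=1^{s'-s}$, and let $\bm w$ consist of $t'+s'+1$ copies of $0^{t'+1}1^{t'+1}$. It suffices to show that $\bm{bwy}\in B^{\mathrm{D,S}}_{t',s'}(\bm{awx})$ if and only if $\bm y\in B^{\mathrm{D,S}}_{t,s}(\bm x)$. The ``if'' part follows from Observation \ref{obs:D}.

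Conversely, an alignment with at most $s'$ substitutions leaves some copy intact. This copy lands within $t'$ positions of the corresponding copy in $\bm{bwy}$. Since a copy contains $01$ only in its middle, it lands exactly there. Cutting both sequences at this copy and using part 3) of Observation \ref{obs:D}, we get $s'\geq\Delta(\bm a,\bm b)+\Delta(\bm x,\bm y)=s'-s+\Delta(\bm x,\bm y)$.
\end{proof}

\section{Methodology}

In this section $k\geq1$, and a read $\bm v\in\Sigma_q^m$ is fixed. We describe each member of $\cL(\{\bm v\})$ by the edits that produce it from $\bm v$. We then show that if many descriptions form a sunflower, no read can eliminate exactly one of them. Put
$$E=2k(k+1),\qquad D=2E+1,\qquad R=6k^2D.$$

\subsection{Pieces and marks}

Cut $\bm v$ into \emph{pieces} by repeatedly removing the shortest prefix that has no period in $[2k]$. A nonempty remainder forms the last piece. The \emph{body} of a piece is the piece without its last symbol. Every body has a period $\pi\in[2k]$, and we fix one for each piece. No piece, except possibly the last, has a period in $[2k]$.

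\begin{lem}\label{lem:marks}
Suppose $\bm v,\bm y\in B(\bm x)$. One can mark at most $2k$ positions in $[m]$ so that every interval $J\subseteq[m]$ without marks satisfies $v_J=y_{J+\theta}$ for some $\theta\in[-t,t]$.
\end{lem}
\begin{proof}
Let $\alpha$ and $\beta$ be optimal alignments of $\bm x$ with $\bm v$ and $\bm y$. Mark $p$ if $x_{\alpha(p)}$ is substituted by $\alpha$, or is deleted or substituted by $\beta$, or if $p<m$ and $\alpha(p+1)>\alpha(p)+1$. This gives at most $s+k+t$ marks. If $J$ has no marks, then $\alpha(J)$ is an interval in the image of $\beta$. So $\beta^{-1}\alpha$ is a translation on $J$, and it preserves symbols. Its shift lies in $[-t,t]$, because $\alpha$ and $\beta$ both shift positions by amounts in $[0,t]$.
\end{proof}

\subsection{Edits, types and sunflowers}

For each $\bm x\in\cL(\{\bm v\})$, fix an optimal alignment with $\bm v$. Reversing it produces $\bm x$ from $\bm v$ by $t$ insertions and $\Delta(\bm x,\bm v)$ substitutions. Number these \emph{edits} $e=1,\ldots,\ell$ from left to right, where $\ell\leq k$. Edit $e$ writes a symbol $a_e$, either in place of $v_{p_e}$ or in the gap after it. Here $p_e\in[0,m]$, and we count $0$ as the first position of the first piece. Let $g_e$ be the index of the piece containing $p_e$.

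\begin{defn}
The \emph{type} of $\bm x$ records $\ell$ and, for each edit $e$:
\begin{itemize}
\item whether it is an insertion or a substitution;
\item the distances from $p_e$ to $p_{e-1}$ (with $p_0=0$) and to both ends of its piece, each replaced by $D$ if it exceeds $D$;
\item the residue of $p_e$ modulo the period $\pi$ fixed for its piece;
\item the first index at which $a_e$ occurs in the body of its piece, or $0$ if it does not occur there.
\end{itemize}
Distinct members of $\cL(\{\bm v\})$ form a \emph{sunflower} if they have the same type and each of the $3\ell$ quantities $g_e,p_e,a_e$ is either constant on them or takes pairwise distinct values.
\end{defn}

The index in the last item is at most $\pi$. So the number of types is at most
\begin{equation}\label{eq:T}
T=(k+1)\big(2(D+1)^3(2k+1)^2\big)^k.
\end{equation}

In a sunflower, call edit $e$ \emph{pinned} if $p_e$ is constant, \emph{sliding} if $g_e$ is constant but $p_e$ is not, and \emph{remote} if $g_e$ is not constant. The common type has two consequences. First, a sliding edit is at distance at least $D$ from both ends of its piece, since otherwise the type would determine its position. Second, if a neighboring edit is at distance less than $D$ from a sliding edit, then it lies in the same piece at a constant offset, so it is sliding too.

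A \emph{cluster} is a maximal set of consecutive sliding edits with successive distances less than $D$. The clusters have the same index sets in all members of the sunflower. Each cluster is at distance at least $D$ from all other edits. From one member to another, it is translated by a multiple of $\pi$.

\subsection{The exchange lemma}

\begin{lem}\label{lem:ex}
Let $\bm x^0,\ldots,\bm x^R$ be a sunflower. If $\bm y\in B(\bm x^j)$ for all $j\in[R]$, then $\bm y\in B(\bm x^0)$.
\end{lem}

To prove this, apply Lemma \ref{lem:marks} to $\bm v,\bm y\in B(\bm x^1)$. Call a piece \emph{busy} if it is the first or the last piece, or contains a mark, or contains a pinned or sliding edit. There are at most $3k+2$ busy pieces. Choose $\bm x'\in\{\bm x^1,\ldots,\bm x^R\}$ whose edits satisfy the following:
\begin{itemize}
\item[(a)] if $e$ is remote, then $g_e$ differs by more than $k+1$ from the index of every busy piece;
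\item[(b)] if $e$ is pinned and $a_e$ is not constant, then $a_e$ does not occur in $\bm y$ within distance $t$ of position $p_e$;
\item[(c)] if $e$ is sliding, then $p_e$ is at distance more than $D$ from every mark.
\end{itemize}
One edit rules out at most $\max\{(3k+2)(2k+3),\,2k+1,\,2k(2D+1)\}\leq5kD$ members. Since $R>5k^2D$, the choice is possible.

Write $\bm x=\bm x^0$. Let $\bm u$ and $\bm u'$ be obtained from $\bm v$ by applying only the pinned and sliding edits of $\bm x$ and of $\bm x'$, respectively. Let $\bm u''$ be obtained by applying the pinned edits of $\bm x$ and the sliding edits of $\bm x'$. Let $\sigma$ be the number of remote substitutions. The next three claims deal with the three kinds of edit.

\begin{clm}\label{c1}
$\Delta(\bm u',\bm y)\leq s-\sigma$.
\end{clm}
\begin{proof}
Fix an optimal alignment of $\bm x'$ with $\bm y$. Consider a maximal stretch of consecutive non-busy pieces that contains an edit of $\bm x'$. All its edits are remote. It has no marks, so it occurs in $\bm y$ with some shift $\theta\in[-t,t]$.

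By (a), its first $k+1$ pieces carry no edits, so they are substrings of $\bm x'$. One of them is intact, and it lands in $\bm y$ with a shift $\theta'\in[-t,t]$ relative to $\bm v$. If $\theta'\neq\theta$, this piece would have period $|\theta-\theta'|\leq2k$, which is impossible as it is not the last piece. So $\theta'=\theta$. In the same way, one of the last $k+1$ pieces of the stretch is intact and has shift $\theta$.

Let $J$ be the interval spanned by these two pieces, and let $\bm X$ be the substring of $\bm x'$ produced from $v_J$. The alignment turns $\bm X$ into $v_J$, so it spends at least $\Delta(\bm X,v_J)$ substitutions on $\bm X$. This is at least the number of substitution edits in $J$, because the edits come from an optimal alignment of $\bm x'$ with $\bm v$.

These intervals $J$ are disjoint and cover all remote edits. Replacing each $\bm X$ by $v_J$ therefore turns $\bm x'$ into $\bm u'$ and saves at least $\sigma$ substitutions.
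\end{proof}

\begin{clm}\label{c2}
$\Delta(\bm u'',\bm y)\leq\Delta(\bm u',\bm y)$.
\end{clm}
\begin{proof}
The two sequences differ only at pinned edits $e$ with nonconstant $a_e$. In an alignment of $\bm u'$ with $\bm y$, such a symbol is either deleted or compared with a position of $\bm y$ in $[p_e-t,p_e+t]$. In the second case it is substituted, by (b). So changing it costs nothing.
\end{proof}

\begin{clm}\label{c3}
$\Delta(\bm u,\bm y)\leq\Delta(\bm u'',\bm y)$.
\end{clm}
\begin{proof}
Fix an optimal alignment of $\bm u''$ with $\bm y$. By Claims \ref{c1} and \ref{c2}, it deletes or substitutes at most $k$ symbols. Consider a cluster whose first and last edits in $\bm x'$ have positions $p$ and $p'$. Split each of $[p-E,p-1]$ and $[p'+1,p'+E]$ into $k+1$ windows of length $2k$. These windows carry no edits, and on each side one of them is intact.

Let $J'$ be the interval spanned by the two intact windows, and let $J$ be its translate around the same cluster of $\bm x$. Both lie in the body of the piece, and they differ by a multiple of $\pi$. Hence $v_J=v_{J'}$. As $D>2E$, the intervals $J'$ of different clusters are disjoint and contain no pinned edit. The same holds for the intervals $J$.

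Let $\bm X$ and $\bm X'$ be the substrings of $\bm u$ and $\bm u''$ produced from $v_J$ and $v_{J'}$. Let $\bm Z$ be the substring of $\bm y$ into which $\bm X'$ is turned. It occupies positions within $[p-E-t,p'+E+t]$. The interval $[p-2E,p'+2E]$ lies in the body and, by (c), has no marks. Since $E\geq2t$, Lemma \ref{lem:marks} shows that $\bm Z$ is a substring of the body. By the common type, $\bm X$ and $\bm X'$ agree except where both have symbols that do not occur in the body. Therefore
\begin{equation}\label{eq:XZ}
\Delta(\bm X,\bm Z)=\Delta(\bm X',\bm Z).
\end{equation}

Form $\bm z$ from $\bm u$ by replacing each $\bm X$ with its $\bm Z$. Form $\bm z'$ from $\bm u''$ by replacing each $\bm X'$ with its $\bm Z$. We show that $\bm z=\bm z'$.

Let $H$ be a maximal interval of a body that contains no pinned edit. Since edits are numbered from left to right, $H$ contains the same clusters for $\bm x$ as for $\bm x'$. For each of them, $\bm Z$ has period $\pi$ and shares its first $2k$ and its last $2k$ symbols with $v_J=v_{J'}$. As $\pi\leq2k$, replacing an occurrence of $v_J$ by $\bm Z$ in a sequence of period $\pi$ preserves that period and the first $\pi$ symbols. So the sequences that take the place of $v_H$ in $\bm z$ and in $\bm z'$ have period $\pi$, the same first $\pi$ symbols and the same length. They are therefore equal. Outside the intervals $H$, both $\bm z$ and $\bm z'$ are given by the same pinned edits. Thus $\bm z=\bm z'$.

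Summing over the clusters, we have $\Delta(\bm u,\bm z)\leq\sum\Delta(\bm X,\bm Z)$ and $\Delta(\bm z',\bm y)\leq\Delta(\bm u'',\bm y)-\sum\Delta(\bm X',\bm Z)$. The claim now follows from \eqref{eq:XZ} and Observation \ref{obs:D}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ex}]
Undoing the remote edits of $\bm x$ shows that $\Delta(\bm x,\bm u)\leq\sigma$. By Claims \ref{c1}--\ref{c3}, $\Delta(\bm u,\bm y)\leq s-\sigma$. Hence $\Delta(\bm x,\bm y)\leq s$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first prove the upper bound. The lemma of Erd\H{o}s and Rado \cite{ER} states that any family of more than $d!\,R^d$ sets of size $d$ contains $R+1$ sets whose pairwise intersections all coincide.

Suppose that a semi-ladder has length $M>1+T\,(3k)!\,R^{3k}$, with $T$ as in \eqref{eq:T}. Take $\bm v=\bm y^1$. Then $\bm x^2,\ldots,\bm x^M$ are distinct members of $\cL(\{\bm v\})$, and more than $(3k)!\,R^{3k}$ of them share a type. Each of these is determined by its tuple $(g_e,p_e,a_e)_{e\in[\ell]}$, which we regard as a set of $3\ell$ coordinate-value pairs. So $R+1$ of them form a sunflower.

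Let $\bm x^i$ be the member with the least index. The balls of the other $R$ members contain $\bm y^i$, so Lemma \ref{lem:ex} gives $\bm y^i\in B(\bm x^i)$, a contradiction. Hence
$$\lambda_q(t,s)\leq1+T\,(3k)!\,R^{3k}=(k+1)^{O(k)}.$$

For the lower bound, we give two binary examples. Let $\mu\geq0$ and $r\geq1$. Each example has sequences $\bm x^{\bm a}$ and reads $\bm y^{\bm b}$, indexed by $\bm a,\bm b\in[0,\mu+1]^r$, such that
\begin{equation}\label{eq:order}
\bm y^{\bm b}\notin B(\bm x^{\bm b}),\qquad\text{and}\qquad \bm y^{\bm b}\in B(\bm x^{\bm a})\ \text{ if } a_j>b_j\text{ for some }j.
\end{equation}
In both, errors can be traded between the two ends of the sequence at no cost. This allows $\mu+1$ different shifts of the middle part.

\begin{exam}\label{ex1}
Let $(t,s)=(\mu,\,\mu+2r-2)$, $L=4\mu+4$ and $n=(r+1)L$. The sequence $\bm x^{\bm a}$ has ones in its first $\mu$ positions, in its last $\mu$ positions, and at $jL+a_j$ for $j\in[r]$. The read $\bm y^{\bm b}$ has ones at $jL+b_j+1$ for $j\in[r]$. All other symbols are $0$.

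Suppose $a_j>b_j$, and put $d=a_j-b_j-1\in[0,\mu]$. Delete $d$ leading ones and $\mu-d$ trailing ones. The result has weight $r+\mu$ and shares a one with $\bm y^{\bm b}$. So it is within Hamming distance $2r+\mu-2=s$ of $\bm y^{\bm b}$.

Suppose $\bm a=\bm b$. A one at position $p$ of the read is aligned with a position in $[p,p+\mu]$, where $\bm x^{\bm b}$ has only zeros. At least $r+\mu$ ones of $\bm x^{\bm b}$ survive the deletions. So at least $2r+\mu>s$ substitutions are needed, and \eqref{eq:order} holds.
\end{exam}

\begin{exam}\label{ex2}
Let $(t,s)=(2\mu+2r-2,\,\mu)$, $L=4t+12$ and $m=(2\mu+r)L$. Say that $\bm u$ has a \emph{repeat} at $p$ if $u_p=u_{p+1}$. A binary sequence of given length that starts with $0$ is determined by its repeats. Divide $[m]$ into $2\mu+r$ blocks of length $L$, with centers $\gamma_i=iL-L/2$. The first $\mu$ and the last $\mu$ blocks are \emph{outer}, and the other $r$ are \emph{middle} blocks. Both sequences below start with $0$.
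\begin{itemize}
\item The read $\bm y^{\bm b}$ has repeats at $\gamma_i$ and $\gamma_i+1$ for each outer block $i$, and at $\gamma_{\mu+j}-2b_j$ for $j\in[r]$.
\item The sequence $\bm x^{\bm a}$, of length $m+t$, has repeats at $\gamma_{\mu+j}-2a_j+2\mu+2j$ for $j\in[r]$.
\end{itemize}
Every repeat is within distance $t+2$ of its center.

Suppose $a_j>b_j$, and put $d=\mu+1-(a_j-b_j)\in[0,\mu]$. Cut $\bm x^{\bm a}$ into $2\mu+r$ blocks. Give length $L+2$ to $d$ of the first $\mu$ blocks, to every middle block except the $j$th, and to $\mu-d$ of the last $\mu$ blocks. Give length $L$ to the rest. Each middle block contains one repeat, and each outer block alternates. Corresponding blocks of $\bm x^{\bm a}$ and $\bm y^{\bm b}$ start with the same symbol, since their starting positions agree modulo $2$, and so do the numbers of earlier repeats. We align them as follows.
\begin{itemize}
\item An outer block of length $L$ needs one substitution, as in $010\to000$. There are $\mu$ such blocks.
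\item An outer block of length $L+2$ needs only its two deletions, as in $01010\to000$.
\item In a middle block of length $L+2$, one deletion removes the repeat and another creates the required one.
\item The $j$th middle block is shifted by $2d+2(j-1)=2\mu+2j-2(a_j-b_j)$, so it equals the corresponding block of $\bm y^{\bm b}$.
\end{itemize}
Thus $\bm y^{\bm b}\in B(\bm x^{\bm a})$.

Now suppose that an alignment $\alpha$ of $\bm x=\bm x^{\bm b}$ with $\bm y=\bm y^{\bm b}$ has at most $\mu$ substitutions. Let $\epsilon_p\in\{0,1\}$ indicate that $y_p\neq x_{\alpha(p)}$. For $p<m$, put $d_p=\alpha(p+1)-\alpha(p)-1$. Let $N_p$ count the repeats of $\bm y$ at $p$ together with those of $\bm x$ in $[\alpha(p),\alpha(p+1)-1]$. Each sequence contributes at most one to $N_p$. Adding $y_p$, $y_{p+1}$, $x_{\alpha(p)}$ and $x_{\alpha(p+1)}$ modulo $2$ gives $N_p\equiv d_p+\epsilon_p+\epsilon_{p+1}$. Hence
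\begin{equation}\label{eq:N}
N_p\leq d_p+\epsilon_p+\epsilon_{p+1},
\end{equation}
unless $N_p=2$ and the right side is $0$. In this exceptional case, $\bm y$ has a repeat at $p$ and $\bm x$ has one at $\alpha(p)\in[p,p+t]$. So $p$ lies in the $j$th middle block for some $j$, and $\alpha(p)-p=2\mu+2j$. Note also that $\bm x$ has no more repeats before $\alpha(1)$, or from $\alpha(m)$ on, than it has deleted symbols at the respective end.

If no $p$ is exceptional, summing \eqref{eq:N} bounds the total number of repeats and gives $4\mu+2r\leq t+2\mu$. Otherwise, summing beyond the last exceptional $p$ gives
$$2\mu+2(r-j)\leq(t-2\mu-2j)+2\mu.$$
Both inequalities contradict $t=2\mu+2r-2$. So \eqref{eq:order} holds.
\end{exam}

Let $A$ be the set of $\bm b\in[0,\mu+1]^r$ with $b_{2i-1}+b_{2i}=\mu+1$ for all $i\leq r/2$, and with $b_r=0$ if $r$ is odd. Put $Y=\{\bm y^{\bm b}:\bm b\in A\}$. By \eqref{eq:order}, $\cL(Y)$ contains $\bm x^{(\mu+1,\ldots,\mu+1)}$. The members of $A$ have equal coordinate sums, so for $\bm b\in A$ the ball $B(\bm x^{\bm b})$ contains all of $Y$ except $\bm y^{\bm b}$. Thus $Y$ is irredundant, of size $(\mu+2)^{\lfloor r/2\rfloor}$.

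For arbitrary $t$ and $s$, take $\mu=\lfloor\min\{t,s\}/4\rfloor$ and $r=\lceil\max\{t,s\}/4\rceil$. Then $2\mu+2r-2\leq\max\{t,s\}$. Use Example \ref{ex1} if $s\geq t$ and Example \ref{ex2} otherwise. By Lemma \ref{lem:mono},
$$h_q(t,s)\geq(\mu+2)^{\lfloor k/16\rfloor}.$$
For $k\geq16$ this proves the lower bound, since $(\mu+2)^3\geq\min\{t,s\}+2$ and $\lfloor k/16\rfloor\geq k/32$. For $1\leq k<16$ the stated bound is less than $2$. It then follows from Lemma \ref{lem:mono}, because $\{0,1\}$ is irredundant for $(t,s)=(1,0)$ and $\{00,11\}$ is irredundant for $(t,s)=(0,1)$. This proves Theorem \ref{thm:main}.

\section{Proofs of Theorems \ref{thm:del} and \ref{thm:one}}

\subsection{For the $t$-deletion channel}

\begin{proof}[Proof of Theorem \ref{thm:del}]
Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $\Sigma_q$. For a sequence $\bm u$, let $\phi_\tau(\bm u)$ be the length of the longest prefix of $\bm u000\cdots$ that is a subsequence of $\xi_1\cdots\xi_\tau$. This pointer advances exactly when the new random symbol equals the next symbol of $\bm u000\cdots$. So $\phi_\tau(\bm u)-\tau/q$ is a martingale of mean zero, whatever $\bm u$ is.

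If $\bm y\in B(\bm x)$, then for every $p$ the first $p+t$ symbols of $\bm x000\cdots$ contain the first $p$ symbols of $\bm y000\cdots$ as a subsequence. Hence $\phi_\tau(\bm x)\leq\phi_\tau(\bm y)+t$. Given a semi-ladder of length $M\geq2$, put $W^i_\tau=\phi_\tau(\bm x^i)-\phi_\tau(\bm y^i)$. Lemma \ref{lem:avg}, with $F_i=\phi_\tau(\bm x^i)$ and $G_i=\phi_\tau(\bm y^i)+t$, gives
\begin{equation}\label{eq:W}
\sum_{i=2}^{M-1}\Ex(W^i_\tau-t)^+\leq t.
\end{equation}

Fix $i$. When the next symbols of $\bm x^i$ and $\bm y^i$ agree, the two pointers advance together. When they disagree, each pointer is the first to advance with probability $1/2$. As long as $\bm x^i$ wins these contests, the pointers follow the greedy embedding of $\bm y^i$ into $\bm x^i$. This embedding fails, so it meets at least $t+1$ disagreements. Hence the first time $\eta$ at which $W^i=t+1$ is finite with probability at least $2^{-t-1}$. Since $W^i$ is a martingale,
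$$\Ex(W^i_\tau-t)^+\geq\Ex\big[(W^i_\tau-t)\mathbf 1_{\eta\leq\tau}\big]=\Pr(\eta\leq\tau).$$
Letting $\tau\to\infty$ in \eqref{eq:W}, we obtain $(M-2)2^{-t-1}\leq t$.

For the lower bound, let $n=2t$ and write $\bar a=1-a$. For $\bm y\in\{0,1\}^t$, put
$$\bm x^{\bm y}=(\bar y_1y_1)(\bar y_2y_2)\cdots(\bar y_{t-1}y_{t-1})\,\bar y_t\bar y_t.$$
Greedy embedding shows that $\bm y$ is not a subsequence of $\bm x^{\bm y}$. Let $\bm z\in\{0,1\}^t$ be any sequence that is not a subsequence of $\bm x^{\bm y}$. For no $i\in[t]$ does $z_{[1,i]}$ embed into the first $i-1$ pairs, since the remaining symbols could then be taken from pairs $i,\ldots,t-1$. So for $i<t$ the greedy embedding puts $z_i$ in pair $i$, and its failure forces $z_t=y_t$. Moreover, if $z_i\neq y_i$ then $z_{i+1}=z_i$, since otherwise $z_{[1,i+1]}$ would embed into $i$ pairs. Hence $\bm z$ agrees with $\bm y$ at the last position of each run of $\bm z$.

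These positions lie in distinct runs of $\bm y$. Let $S(\bm z)$ be the sum of the last positions of the runs of $\bm z$. It follows that $S(\bm z)\leq S(\bm y)$, with equality only if $\bm z=\bm y$. The function $S$ takes at most $\binom t2+1\leq t^2$ values, so it is constant on some $Y\subseteq\{0,1\}^t$ with $|Y|\geq2^t/t^2$. For $\bm y\in Y$, the ball $B(\bm x^{\bm y})$ contains all of $Y$ except $\bm y$. Also $(01)^t\in\cL(Y)$. So $Y$ is irredundant.
\end{proof}

\subsection{For the single-deletion $s$-substitution channel}

Let $t=1$, and write $\bm x\del j$ for $\bm x$ with its $j$th symbol deleted. For $j\leq j'$, the sequences $\bm x\del j$ and $\bm x\del{j'}$ differ exactly at those $p\in[j,j'-1]$ with $x_p\neq x_{p+1}$ (compare \cite[Lemma 5]{AY} and \cite[Observation 2]{SCQ}). We treat reads that are close together and reads that are far apart separately.

\begin{lem}\label{lem:near}
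If all reads of a semi-ladder are within Hamming distance $14s$ of one sequence $\bm v$, then its length is at most $30s\,2^{116s}+2$.
\end{lem}
\begin{proof}
Let the length be $M\geq2$. Let $P_i$ be the set of sequences $\bm x^i\del j$ within distance $15s$ of $\bm v$. For $i<l$, some member of $P_l$ is within distance $s$ of $\bm y^i$. So, with $f$ as in \eqref{eq:f}, Lemma \ref{lem:avg} applies to $F_i=\min_{\bm z\in P_i}f(\bm z)$ and $G_i=f(\bm y^i)+s$. Also $G_1-F_M\leq30s$.

Fix $i$ with $1<i<M$. Let $\bm z^-$ and $\bm z^+$ be the members of $P_i$ with the least and the greatest deleted position. At every position, each $\bm z\in P_i$ agrees with $\bm z^-$ or with $\bm z^+$. Both are within distance $29s$ of $\bm y^i$. So with probability at least $2^{-116s}$, we have $c_p(y^i_p)=0$ and $c_p(z^{\pm}_p)=1$ wherever $z^{\pm}_p\neq y^i_p$. In that event $f(\bm z)-f(\bm y^i)=\dH(\bm z,\bm y^i)>s$ for all $\bm z\in P_i$, and hence $F_i-G_i\geq1$. Therefore $(M-2)2^{-116s}\leq30s$.
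\end{proof}

\begin{lem}\label{lem:far}
If the reads of a semi-ladder are at pairwise Hamming distance more than $14s$, then its length is at most $(4s+1)\lambda_q(0,s)+4$.
\end{lem}
\begin{proof}
Let the length be $M\geq5$, and put $\bm w=\bm x^M$. For $i<M$, choose $j_i$ to minimize $\dH(\bm w\del{j_i},\bm y^i)$. This distance is at most $s$.

We first show that $\dH(\bm x^l,\bm w)\leq4s$ for $l\geq4$. For $i\leq3$, choose $j'_i$ with $\dH(\bm x^l\del{j'_i},\bm y^i)\leq s$. Write $I(j,j')=[\min\{j,j'\},\max\{j,j'\}-1]$. For distinct $a,b\leq3$, the reads $\bm y^a$ and $\bm y^b$ differ in at most $2s$ positions outside $I(j_a,j_b)$, and in at most $2s$ positions outside $I(j'_a,j'_b)$. So these two intervals meet.

Name the three indices so that $j_a<j_b<j_c$. If $j'_a>j'_b>j'_c$, the meeting of the intervals would give both $j'_b<j_b$ and $j_b<j'_b$. So some two indices, which we now call $a$ and $b$, satisfy $j_a,j'_a\leq p<j_b,j'_b$ for some $p$. The prefixes of length $p$ of $\bm x^l$ and $\bm w$ are each within distance $s$ of the same prefix of $\bm y^b$. Their remaining suffixes are each within distance $s$ of the same suffix of $\bm y^a$. This gives $\dH(\bm x^l,\bm w)\leq4s$.

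For $i<M$, let $K_i=\{j:\dH(\bm w\del j,\bm w\del{j_i})\leq6s\}$. These sets are intervals, and they are disjoint because the reads are more than $14s$ apart. For $4\leq i<l<M$, join $i$ and $l$ if $\bm x^l$ differs from $\bm w$ somewhere in $K_i$. Each $l$ has at most $4s$ smaller neighbors. So greedy coloring gives an independent set $U$ with $|U|\geq(M-4)/(4s+1)$.

Let $i<l$ be in $U$, and choose $j$ with $\dH(\bm x^l\del j,\bm y^i)\leq s$. The triangle inequality gives $j\in K_i$. Since $\bm x^l$ and $\bm w$ agree on $K_i$,
$$\dH(\bm x^l\del j,\bm y^i)-\dH(\bm x^l\del{j_i},\bm y^i)=\dH(\bm w\del j,\bm y^i)-\dH(\bm w\del{j_i},\bm y^i)\geq0.$$
Let $\hat{\bm y}^i$ be $\bm y^i$ with $w_{j_i}$ inserted at position $j_i$. Then $\dH(\bm x^l,\hat{\bm y}^i)\leq s$, whereas $\dH(\bm x^i,\hat{\bm y}^i)\geq\dH(\bm x^i\del{j_i},\bm y^i)>s$. So the pairs $(\bm x^i,\hat{\bm y}^i)$, $i\in U$, form a semi-ladder for $s$ substitutions alone, and $|U|\leq\lambda_q(0,s)$.
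\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
In a semi-ladder, choose a maximal set of reads at pairwise distance more than $14s$. Every read is within distance $14s$ of one of them. So the length is at most the product of the bounds in Lemmas \ref{lem:near} and \ref{lem:far}, which is $2^{O(s)}$ by Remark \ref{rem:ham}.

For the lower bound we use the cube example of \cite[Proposition 2.1]{AJS}. With $t=0$ and $n=s+1$, the ball of a binary sequence contains every binary sequence except its complement. So $\{0,1\}^{s+1}\setminus\{1^{s+1}\}$ is irredundant. Now apply Lemma \ref{lem:mono}.
\end{proof}

\section{Conclusions and future work}

For $t$ deletions and at most $s$ substitutions, the list of candidates can change only a bounded number of times, independently of the length and the alphabet. In the worst case this number is exponential in $k=t+s$ when $s=0$ or $t\leq1$. It is $k^{\Theta(k)}$ when $t,s\geq k^{\varepsilon}$ for a fixed $\varepsilon>0$.

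We have not determined the growth in the other unbalanced cases, such as $t=2$ with $s$ large, or $s=1$ with $t$ large. All our results are consistent with the formula $(\min\{t,s\}+2)^{\Theta(k)}$, and it would be interesting to know whether it always holds. Our constants are large, and the exact values of $h_q(1,1)$ and $\lambda_q(1,1)$ remain open. We also do not know whether the factor $t$ can be removed from the upper bound in Theorem \ref{thm:del}.

\begin{thebibliography}{99}
\bibitem{Lev} V. I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 1, pp. 2--22, 2001.
\bibitem{GY} R. Gabrys and E. Yaakobi, ``Sequence reconstruction over the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, pp. 2924--2931, 2018.
\bibitem{PGK} V. L. P. Pham, K. Goyal, and H. M. Kiah, ``Sequence reconstruction problem for deletion channels: A complete asymptotic solution,'' arXiv:2111.04255.
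\bibitem{AY} M. Abu-Sini and E. Yaakobi, ``On Levenshtein's reconstruction problem under insertions, deletions, and substitutions,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 11, pp. 7132--7158, 2021.
\bibitem{SCQ} W. Song, K. Cai, and T. Q. S. Quek, ``Sequence reconstruction for the single-deletion single-substitution channel,'' arXiv preprint, Jan. 2025.
\bibitem{LSG1} Y. Li, Y. Sun, and G. Ge, ``Binary reconstruction codes for correcting one deletion and one substitution,'' arXiv:2505.04232.
\bibitem{LSG2} Y. Li, Y. Sun, and G. Ge, ``Correcting one deletion and one substitution with a constant number of reads,'' arXiv:2604.25294.
\bibitem{SCQ2} W. Song, K. Cai, and T. Q. S. Quek, ``On the sequence reconstruction problem for the single-deletion two-substitution channel,'' arXiv:2601.07547.
\bibitem{AJS} N. Alon, Z. Jin, and B. Sudakov, ``The Helly number of Hamming balls and related problems,'' arXiv:2405.10275.
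\bibitem{Diam} ``An exact diameter theorem for the insertion--deletion metric,'' arXiv:2612.45649.
\bibitem{FPST} G. Fabia\'nski, M. Pilipczuk, S. Siebertz, and S. Toru\'nczyk, ``Progressive algorithms for domination and independence,'' arXiv:1811.06799.
\bibitem{ER} P. Erd\H{o}s and R. Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol. 35, pp. 85--90, 1960.
\bibitem{CH} R. Cole and R. Hariharan, ``Approximate string matching: A simpler faster algorithm,'' \emph{SIAM J. Comput.}, vol. 31, no. 6, pp. 1761--1782, 2002.
\bibitem{CGK} D. Chakraborty, E. Goldenberg, and M. Kouck\'y, ``Streaming algorithms for embedding and computing edit distance in the low distance regime,'' in \emph{Proc. STOC}, 2016, pp. 712--725.
\bibitem{Tuza} Z. Tuza, ``Inequalities for two set systems with prescribed intersections,'' \emph{Graphs Combin.}, vol. 3, pp. 75--80, 1987.
\end{thebibliography}
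\end{document}
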